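# Truthful Budget Aggregation with Private Project Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ voters who propose divisions of a budget among $m\ge 3$ projects. Existing work on truthfully approximating the proportional division, that is, the mean of the proposals, assumes that voters evaluate outcomes by the unweighted $\ell_1$ distance. We allow each voter to attach private weights to the projects.

We show that a deterministic truthful mechanism is then a dictatorship, even if the weights are arbitrarily close to equal. This holds if the mechanism is *range-respecting* (each project receives an amount between its smallest and largest proposal), and also if it is unanimous and uses only the proposals.

Next, we consider randomized mechanisms that are truthful in expectation for all positive weights. Among the range-respecting ones, we determine the optimal worst-case expected $\ell_1$ distance from the mean, for every $n$ and every $m\ge3$. It equals $1-1/m$ when $m$ divides $n$. A known mechanism attains it by returning the mean with probability $1/2$ and a random proposal otherwise. For range-respecting mechanisms that use only the proposals, we prove that the expected outcome must be a fixed weighted mean. Among the anonymous mechanisms of this class, the mechanism above is optimal on every profile and for every voter.

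## 1 Introduction

In participatory budgeting, the members of a community decide together how public money is spent. We work in the divisible model of Freeman et al. [12], where each voter proposes a division of the budget and a mechanism aggregates the proposals. The mean of the proposals gives every voter control of an equal share, but it rewards exaggeration. Caragiannis, Christodoulou and Protopapas [5] therefore proposed to rate a truthful mechanism by its *$\ell_1$-loss*, the distance of its outcome from the mean. They obtained worst-case loss $1/2$ for two projects and essentially $2/3$ for three, and left larger numbers of projects open.

These guarantees assume that the disutility of a voter is the $\ell_1$ distance between the outcome and her ideal division. In particular, she must care exactly as much about a dollar missing from a park as about a dollar missing from a school.

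A small departure from this assumption already creates incentives to lie. Suppose that two voters have ideal divisions $(40\%,60\%,0\%)$ and $(30\%,50\%,20\%)$. The Independent Markets mechanism [12] and the Piecewise Uniform mechanism [5] both return the second division. If the first voter reports $(40\%,40\%,20\%)$, both return that report. Her $\ell_1$ distance is unchanged, so she gains whenever she cares slightly more about the first project than about the second.

This leads to the question of the present paper: "Which mechanisms remain truthful when voters weigh the projects differently, and how proportional can they be?"

### 1.1 Our Contribution

A voter with ideal division $v$ has disutility $\sum_j w_j|x_j-v_j|$ for the outcome $x$, where the positive weights $w_j$ are private. A mechanism may ask for the weights. If it uses only the proposals, as in [5, 12], we call it *peak-only*. Our results hold for $m\ge3$.

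**Deterministic mechanisms.** Fix any $\eta>0$ and restrict all weights to $(1,1+\eta)$. Every deterministic truthful mechanism that is range-respecting, or unanimous and peak-only, is a dictatorship (Theorem 8). Hence no other choice of unanimous moving phantom mechanism repairs the example above. The theorem assumes no continuity, anonymity or neutrality.

**The optimal loss.** Now allow all positive weights and require truthfulness in expectation. The best worst-case expected loss of a range-respecting mechanism is exactly
$$L(n,m)=1-\sum_{j=1}^m (n_j/n)^2,$$
where $n=n_1+\dots+n_m$ is a split into nonnegative integers that differ by at most one (Theorems 2 and 4). This is $1-1/m$ if $m$ divides $n$, and $1-1/n$ if $n\le m$. The lower bound covers mechanisms that ask for the weights. The upper bound is a short calculation for the known *Centroid Random Dictatorship* mechanism (CRD), which returns the mean with probability $1/2$ and a uniformly random proposal otherwise.

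**Truthfulness forces the mean.** Our main result is that every peak-only, range-respecting mechanism that is truthful for all weights has a fixed weighted mean of the proposals as its expected outcome (Theorem 5). So for anonymous mechanisms of this class, proportionality in expectation on all profiles follows from incentives. Among them, CRD minimizes the loss on every profile, and also the expected disutility of every voter (Theorem 6). We obtain the same characterization without the peak-only assumption if voters may have arbitrary private norms and outcomes lie in the convex hull of the proposals.

**Dropping range respect.** Among all peak-only mechanisms that are truthful for all weights, the optimal worst-case loss lies between $1-2/m$ and $1-2/(m+2)$, provided that $\lceil m/2\rceil$ divides $n$ (Theorems 3 and 7).

Our lower bounds use the private weights. They are not claims about the unweighted model.

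### 1.2 Further Related Work

For unweighted $\ell_1$ preferences, Freeman and Schmidt-Kraepelin [13] obtain loss $2/3$ for three projects and nontrivial bounds for up to six. De Berg et al. [2] extend the lower bound $1-1/m$ of [5] from moving phantom mechanisms to all deterministic truthful mechanisms that are continuous, anonymous and neutral. Theorem 4 gives the same number for a different class of mechanisms. Brandt et al. [4] study the compatibility of truthfulness, efficiency and proportionality in several utility models. Cembrano et al. [6] study social welfare, and Elkind et al. [10] compare rules by axioms that include range respect. In these models a voter's ideal division determines her preferences.

CRD is due to Feldman and Wilf [11], who showed that it is worst-case optimal on the line for the sum of squared distances. It has been used in normed spaces by Tang et al. [19] and Chan et al. [7], and we take its name from the latter.

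Dictatorship theorems are known for rich domains, such as convex preferences [20] and generalized single-peaked preferences [18]; see the discussion by Laraki and Varloot [16]. Closest in spirit to Theorem 8 is a result of Border and Jordan [3], who obtain dictatorship in Euclidean space by slightly perturbing the class of all separable quadratic preferences. Our domain is an arbitrarily small neighborhood of one norm, and all its preferences are separable. Two tools in our proof, merging voters and continuity of a voter's cost, are standard (see [19]).

For randomized mechanisms, the theorems of Gibbard [14], Hylland [15] (see also [9]) and Dutta et al. [8] leave only random dictatorships. Theorem 5 is a counterpart for distance-based preferences. It forces the expected outcome of a random dictatorship, yet the loss can be halved. It also resembles the characterization of linear opinion pools by Aczél and Wagner [1] and McConway [17], whose reduction to Cauchy's equation we use. They assume that each output coordinate depends only on the corresponding input coordinates. Truthfulness in expectation does not give this directly.

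### 1.3 Roadmap

Section 2 defines the model. Section 3 bounds the loss of CRD and of a variant. Section 4 contains the lower bounds and the characterizations behind them, and Section 5 lists open questions.

## 2 Preliminaries

There are $n\ge2$ voters and $m\ge3$ projects, and $[k]=\{1,\dots,k\}$. A *division* is a point of $\mathcal D=\{x\in[0,1]^m:\sum_jx_j=1\}$. The division that gives everything to project $j$ is $e_j$.

A *domain* is a set of norms on $\mathbb R^m$. Writing $\|y\|_w=\sum_jw_j|y_j|$, we use three domains:

- $\mathcal W_\eta$, the norms $\|\cdot\|_w$ with $w\in(1,1+\eta)^m$;
- $\mathcal W$, the norms $\|\cdot\|_w$ with $w\in(0,\infty)^m$;
- $\mathcal A$, all norms.

A *type* $(v,N)$ consists of a *peak* $v\in\mathcal D$ and a norm $N$ from the domain. Its disutility for $x$ is $N(x-v)$. A *profile* $\Theta$ assigns a type $(v_i,N_i)$ to each voter $i$. *Column $j$* of the profile consists of the numbers $v_{1,j},\dots,v_{n,j}$.

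A mechanism assigns a random division $X(\Theta)$ to each profile. We write $\mu(\Theta)=\mathbb E X(\Theta)$ and omit $\Theta$ when it is clear.

**Definition 1 (Truthfulness).** A mechanism is *truthful* if, for every profile $\Theta$, voter $i$ and type $\theta$,
$$\mathbb E\,N_i(X(\Theta)-v_i)\le \mathbb E\,N_i(X(\Theta_{-i},\theta)-v_i).$$

**Definition 2.** A mechanism is

- *peak-only* if the distribution of $X$ depends only on the peaks;
- *anonymous* if this distribution is invariant under permutations of the voters;
- *unanimous* if $X=v$ almost surely whenever all peaks equal $v$;
- *range-respecting* if $\min_iv_{i,j}\le X_j\le\max_iv_{i,j}$ almost surely, for every $j$;
- a *dictatorship* if there is a voter $i$ with $X=v_i$ on every profile.

The *proportional division* is $\bar v=\frac1n\sum_iv_i$. Extending [5] to lotteries, the *$\ell_1$-loss* is $\ell(\Theta)=\mathbb E\|X-\bar v\|_1$. A mechanism is *$\alpha$-approximate* if its loss is at most $\alpha$ on every profile.

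**Lemma 1.** *Under a truthful mechanism, if some voters all switch to the same type $(u,N)$, then $\mathbb E\,N(X-u)$ does not increase.*

*Proof.* Switch the voters one at a time. At each step apply Definition 1, with $(u,N)$ as the true type of the switching voter. ∎

In particular, if we divide the voters into *blocks* that each report a common type, we obtain a truthful mechanism whose voters are the blocks.

Call two ordered pairs of distinct projects *linked* if they agree in the first or in the second position. Since $m\ge3$, any two pairs are joined by a chain of links. For opposite pairs use $(j,k),(j,h),(k,h),(k,j)$. Any other two pairs $(j,k)$ and $(j',k')$ are joined through $(j,k')$ or $(j',k)$.

## 3 Upper Bounds

Let $\lambda$ be a probability vector on the voters. The mechanism $\mathrm{CRD}_\lambda$ returns $\sum_i\lambda_iv_i$ with probability $1/2$, and returns $v_i$ with probability $\lambda_i/2$ for each $i$. It is peak-only and range-respecting. For uniform $\lambda$ it is CRD.

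**Theorem 1** (see [7, 11, 19])**.** *$\mathrm{CRD}_\lambda$ is truthful on $\mathcal A$.*

*Proof.* Suppose that voter $i$ reports $u$, and let $\delta=N_i(u-v_i)$. The weighted mean moves by $\lambda_i\delta$ in her norm, which gains her at most $\lambda_i\delta/2$ in expectation. The event that her own report is selected costs her exactly $\lambda_i\delta/2$. ∎

**Theorem 2.** *CRD is $L(n,m)$-approximate.*

*Proof.* The loss is $\frac1{2n}\sum_{i,j}|v_{i,j}-\bar v_j|$. For $s,t\in[0,1]$ we have $|t-s|\le t(1-s)+(1-t)s$, with equality if $t\in\{0,1\}$. Hence
$$\ell\le 1-\sum_j\bar v_j^{\,2},\tag{1}$$
with equality if every peak is a vertex of $\mathcal D$. The loss is a convex function of the peaks, so it is maximized at such a profile. Among these profiles, a balanced split of the voters maximizes (1). ∎

Giving up range respect allows a slightly smaller loss for large electorates.

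**Theorem 3.** *The mechanism that returns $(1/m,\dots,1/m)$ with probability $\frac2{m+2}$ and otherwise runs CRD is peak-only, truthful on $\mathcal A$, and $(1-\frac2{m+2})$-approximate.*

*Proof.* Only the loss needs an argument. Let $\delta$ be the Euclidean distance of $\bar v$ from the uniform division. Then $\sum_j\bar v_j^{\,2}=1/m+\delta^2$, and the uniform division has loss at most $\sqrt m\,\delta$. By (1),
$$\ell\le\frac{m(1-1/m-\delta^2)+2\sqrt m\,\delta}{m+2}=\frac{m-(\sqrt m\,\delta-1)^2}{m+2}\le 1-\frac 2{m+2}.\qquad∎$$

## 4 Lower Bounds

**Overview.** Consider a voter who cares almost exclusively about project $j$ and holds the smallest or largest value in column $j$. Under a range-respecting mechanism, her disutility is essentially a linear function of $\mu_j$. So her incentives constrain the expected outcome.

Section 4.1 uses this to determine $\mu$ on profiles with two peaks, where every voter is extreme in every column. That suffices for the tight worst-case bound. Section 4.2 treats all profiles. Section 4.3 removes range respect, and Section 4.4 gives a separate argument for deterministic mechanisms and nearly equal weights.

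### 4.1 A Lower Bound for any Range-Respecting Mechanism

For $\epsilon>0$, let $N_{j,\epsilon}(y)=|y_j|+\frac\epsilon2\sum_{k\ne j}|y_k|$. This norm belongs to $\mathcal W$.

**Lemma 2.** *Consider a truthful mechanism on a domain containing $\mathcal W$. Obtain $\Theta'$ from $\Theta$ by giving the type $(u,N_{j,\epsilon})$ to all voters of a set $S$.*

1. *We have $\mathbb E|X_j(\Theta')-u_j|\le\mathbb E|X_j(\Theta)-u_j|+\epsilon$.*
2. *If the mechanism is range-respecting and $u_j$ is the minimum of column $j$ in $\Theta$, then $\mu_j(\Theta')\le\mu_j(\Theta)+\epsilon$.*
3. *Suppose that the mechanism is range-respecting, that $u_j$ is the minimum or maximum of column $j$ in $\Theta$, and that the voters of $S$ share a type $(u',N_{j,\epsilon})$ in $\Theta$ with $u'_j=u_j$. Then $|\mu_j(\Theta')-\mu_j(\Theta)|\le\epsilon$.*

*Proof.* Every division $x$ satisfies $|x_j-u_j|\le N_{j,\epsilon}(x-u)\le|x_j-u_j|+\epsilon$. So part 1 follows from Lemma 1.

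In parts 2 and 3, range respect puts $X_j$ on the same side of $u_j$ in both profiles. Thus $\mathbb E|X_j-u_j|$ equals $\mu_j-u_j$ in both, or $u_j-\mu_j$ in both. Part 2 follows from part 1. Part 3 follows by applying part 1 in both directions. ∎

**Lemma 3.** *For every truthful range-respecting mechanism on a domain containing $\mathcal W$, there is a probability vector $\lambda$ such that $\mu=\sum_i\lambda_iv_i$ on every profile with at most two distinct peaks.*

*Proof.* Fix a nonempty proper subset $S$ of the voters. In a *$(u,z)$-profile*, the voters of $S$ have peak $u$ and the others have peak $z$. The norms are arbitrary.

*Step 1: adjacent peaks.* Call $(u,z)$ *adjacent of length $t>0$* if $u-z=t(e_j-e_k)$ for some $j\ne k$. Range respect then gives $X=z+\tau(e_j-e_k)$ for a random $\tau\in[0,t]$.

The expected disutility of a voter is a positive multiple of $t-\mathbb E\tau$ if she is in $S$, and of $\mathbb E\tau$ otherwise. If changing her reported norm changed $\mathbb E\tau$, one of the two types would gain by reporting the other. So $\psi(u,z):=\mathbb E\tau$ is independent of the norms.

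*Step 2: only the length matters.* Suppose that two adjacent pairs *share column $l$*, meaning that $u_l=u'_l\ne z_l=z'_l$. Give every voter the norm $N_{l,\epsilon}$. Change $u$ to $u'$ and then $z$ to $z'$. By Lemma 2(3), $\mu_l$ changes by at most $2\epsilon$. For both pairs we have $\psi=|\mu_l-z_l|$, so letting $\epsilon\to0$ gives $\psi(u,z)=\psi(u',z')$.

Now let $u-z=t(e_j-e_k)$ and choose a third project $h$. The pair $(u,z)$ shares column $j$ with the pair
$$u'=u_je_j+(1-u_j)e_h,\qquad z'=u'-te_j+te_k.$$
This pair shares column $k$ with
$$P_{jk}=\big(te_j+(1-t)e_h,\ te_k+(1-t)e_h\big).$$
The pairs $P_{jk}$ and $P_{j'k'}$ share a column whenever $(j,k)$ and $(j',k')$ are linked, whatever third projects are used. Hence all adjacent pairs of length $t$ have the same value $\psi(t)\in[0,t]$. Set $\psi(0)=0$ and $\psi(-t)=-\psi(t)$.

*Step 3: two arbitrary peaks.* We claim that every $(u,z)$-profile satisfies
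$$\mu_j\ge z_j+\psi(u_j-z_j)\quad\text{for all }j.\tag{2}$$
If $u_j=z_j$, this is range respect. Otherwise, put $t=|u_j-z_j|$ and choose $k\ne j$. If $u_j>z_j$, give the voters outside $S$ the type $(u-te_j+te_k,N_{j,\epsilon})$. If $u_j<z_j$, give the voters of $S$ the type $(z-te_j+te_k,N_{j,\epsilon})$.

In both cases column $j$ is unchanged and the new peaks are adjacent. So the new value of $\mu_j$ is $z_j+\psi(u_j-z_j)$. By Lemma 2(2), it exceeds the old value by at most $\epsilon$. This proves (2).

Summing (2) over $j$ gives $\sum_j\psi(u_j-z_j)\le0$. Apply this to $u=e_1$ and $z=(1-s-t,s,t,0,\dots,0)$, and then with $u$ and $z$ exchanged. We get $\psi(s+t)=\psi(s)+\psi(t)$ whenever $s,t\ge0$ and $s+t\le1$.

A nonnegative additive function on $[0,1]$ is linear, so $\psi(t)=\lambda(S)t$ for some $\lambda(S)\in[0,1]$. The right-hand sides of (2) now sum to one, so all these inequalities are tight. Thus
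$$\mu=\lambda(S)u+(1-\lambda(S))z$$
on every $(u,z)$-profile. In particular, $\lambda([n]\setminus S)=1-\lambda(S)$.

*Step 4: additivity in $S$.* Let $A,B,C$ be any partition of the voters into three nonempty sets. Give them the types $(e_1,N_{3,\epsilon})$, $(e_2,N_{1,\epsilon})$ and $(e_3,N_{2,\epsilon})$, respectively.

Changing the peak of $A$ to $e_2$ leaves two peaks, so Lemma 2(3) gives $|\mu_3-\lambda(C)|\le\epsilon$. In the same way, $|\mu_1-\lambda(A)|\le\epsilon$ and $|\mu_2-\lambda(B)|\le\epsilon$. Range respect gives $\mu_1+\mu_2+\mu_3=1$. Therefore
$$\lambda(A)+\lambda(B)=1-\lambda(C)=\lambda(A\cup B).$$
Together with the identity for complements, this shows that the numbers $\lambda_i=\lambda(\{i\})$ sum to one and that $\lambda(S)=\sum_{i\in S}\lambda_i$. ∎

**Theorem 4.** *Every truthful range-respecting mechanism on a domain containing $\mathcal W$ has loss at least $L(n,m)$ on some profile.*

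*Proof.* Take $\lambda$ from Lemma 3. Partition the voters into sets $A_1,\dots,A_m$ of the balanced sizes $n_1,\dots,n_m$, and give the voters of $A_j$ the peak $e_j$.

Fix $j$, and let all voters outside $A_j$ switch to the type $(\bar v,N_{j,\epsilon})$. The new profile has at most two peaks, so its expected outcome in coordinate $j$ is $\bar v_j+\lambda(A_j)(1-\bar v_j)$. By Lemma 2(1), Jensen's inequality and $\epsilon\to0$, the original profile satisfies
$$\mathbb E|X_j-\bar v_j|\ge\lambda(A_j)(1-n_j/n).$$
For a uniformly random partition with these sizes, $\lambda(A_j)$ has expectation $n_j/n$. So some partition has loss at least $\sum_j\frac{n_j}n(1-\frac{n_j}n)=L(n,m)$. ∎

### 4.2 A Lower Bound for Every Profile

**Characterization of the expected outcome.** With three or more peaks, a voter can lie strictly inside the range of a column, and $\mu$ no longer determines her disutility. The next proof shows that the incentives of the extreme voters are enough.

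**Theorem 5.** *Consider a mechanism that satisfies one of the following.*

*(a) It is truthful on $\mathcal W$, peak-only and range-respecting.*

*(b) It is truthful on $\mathcal A$, and its outcome almost surely lies in the convex hull of the peaks.*

*Then there is a probability vector $\lambda$ such that $\mu=\sum_i\lambda_iv_i$ on every profile. If the mechanism is anonymous, then $\mu=\bar v$.*

*Proof.* Lemma 3 applies in both cases and supplies $\lambda$, which is uniform under anonymity. Put $g=\mu-\sum_i\lambda_iv_i$, and note that $\sum_jg_j=0$.

Suppose that $g\ne0$ on some profile. Choose one with the smallest number $r$ of distinct peaks. By Lemma 3, $r\ge3$. Divide the voters into $r$ *groups* according to their peaks. From now on we consider only profiles in which each group has a common peak. By minimality, $g=0$ whenever two groups have the same peak.

**Case (a).** Since the mechanism ignores the norms, we may let $\epsilon\to0$ in Lemma 2(3). This gives two rules.

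- **(I)** A group that holds the minimum or maximum of column $j$ can change its other coordinates without changing $g_j$.
- **(II)** If two groups hold the minimum of column $j$, or two hold its maximum, then $g_j=0$.

Rule (II) follows from (I) by moving one of the two groups to the peak of the other.

We first show that $g_j=0$ whenever column $j$ contains a zero. Say $j=3$, group $a$ holds a zero in column 3, and group $b\ne a$ holds the maximum. Fix the peaks of the remaining groups, of which there is at least one. Among these fixed peaks, let $p$ and $P$ be the smallest and largest first coordinate, and let $M$ be the largest third coordinate. The peak that attains $M$ has first coordinate at least $p$, so $M\le1-p$.

For $z\in[M,1]$, let $h(z)$ be the value of $g_3$ when $a$ and $b$ hold $0$ and $z$ in column 3. It is well defined by (I), and $h(M)=0$ by (II). For $y\in\{p,P\}$, consider the peaks
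$$v_a=(y,\,1-y,\,0,\,0,\dots,0),\qquad v_b=(1-z,\,0,\,z,\,0,\dots,0).$$
By (II), $g_j=0$ for $j\ge4$. Group $b$ holds the minimum of column 2, so for fixed $y$, rule (I) shows that $g_2$ does not depend on $z$. For column 1 there are two cases.

- If $y=p$ and $z\in[M,1-p]$, then $a$ and a fixed group both hold its minimum.
- If $y=P$ and $z\in[1-p,1]$, then $a$ and a fixed group both hold its maximum.

In both cases $g_1=0$, so $h(z)=-g_2$ is constant on each of the two intervals. The intervals share the point $1-p$, and $h(M)=0$. Hence $h$ vanishes on $[M,1]$, as claimed.

Now take any profile and any column, say column 1. Let distinct groups $a$ and $b$ hold its minimum $\alpha$ and its maximum $\beta$. By (I), we can move them to
$$(\alpha,1-\alpha,0,0,\dots,0)\quad\text{and}\quad(\beta,0,1-\beta,0,\dots,0)$$
without changing $g_1$. Every other column then contains a zero, so $g_1=-\sum_{j\ne1}g_j=0$. Thus $g=0$, a contradiction.

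**Case (b).** Take a profile with $g\ne0$ and a linear functional $\phi$ with $\phi(g)>0$. Let $s=\max_i\phi(v_i)$. Suppose that some voters with $\phi(v_i)=s$ switch to a common type $(u,N)$, where
$$\phi(u)=s,\qquad N(y)=|\phi(y)|+\tfrac\epsilon2\|y\|_1 .$$
The convex hull condition gives $\phi(X)\le s$ before and after the switch. By Lemma 1, $s-\phi(\mu)$ increases by at most $\epsilon$. No value $\phi(v_i)$ changes, so $\phi(g)$ stays positive when $\epsilon$ is small.

It follows that a single group maximizes $\phi$. Otherwise we could give two groups the same peak while keeping $g\ne0$.

The half-space $H=\{\phi:\phi(g)>0\}$ is therefore covered by disjoint open sets, one for each group, on which that group is the unique maximizer. Since $H$ is connected, one group $b$ is the unique maximizer throughout $H$. For every other group $c$, we have $\phi(v_b-v_c)>0$ for all $\phi\in H$. This forces $v_b-v_c$ to be a multiple of $g$. We conclude that whenever $g\ne0$, all peaks lie on a line parallel to $g$.

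Since $m\ge3$, there is a division $u$ outside this line. The vectors $u-v_b$ and $g$ are linearly independent, so some $\phi\in H$ satisfies $\phi(u)=\phi(v_b)$. Switch group $b$ to the peak $u$ as above. The new profile still has $g\ne0$. Its peaks are not collinear, because the other $r-1\ge2$ distinct peaks determine the old line. This is a contradiction. ∎

**Optimality of CRD.** Once the expected outcome is known on all profiles, truthfulness also limits how concentrated the outcome can be.

**Theorem 6.** *Let a mechanism satisfy (a) or (b), let $\lambda$ be as in Theorem 5, and let $Y$ be the outcome of $\mathrm{CRD}_\lambda$. For every profile, project $j$ and $s\in[0,1]$,*
$$\mathbb E|X_j-s|\ge\mathbb E|Y_j-s|.$$
*Consequently, on every profile, every voter with a weighted $\ell_1$ norm weakly prefers $\mathrm{CRD}_\lambda$, and $\mathrm{CRD}_\lambda$ has weakly smaller loss. If the mechanism is anonymous, then $\mathrm{CRD}_\lambda$ is CRD.*

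*Proof.* Put
$$A=\sum_i\lambda_i\max\{v_{i,j}-s,0\},\qquad B=\sum_i\lambda_i\max\{s-v_{i,j},0\}.$$
Then $\mathbb E|Y_j-s|=\frac12|A-B|+\frac12(A+B)=\max\{A,B\}$.

Choose a division $u$ with $u_j=s$, and switch all voters with $v_{i,j}<s$ to the type $(u,N_{j,\epsilon})$. By Theorem 5, the new profile has $\mu_j=s+A$. Lemma 2(1) and Jensen's inequality give $\mathbb E|X_j-s|\ge A-\epsilon$ on the original profile. Switching the voters with $v_{i,j}>s$ instead gives $\mathbb E|X_j-s|\ge B-\epsilon$. Now let $\epsilon\to0$.

For the consequences, take $s=v_{i,j}$ or $s=\bar v_j$, and sum over $j$ with the appropriate weights. ∎

### 4.3 A Lower Bound for any Peak-Only Mechanism

The next bound assumes neither range respect nor unanimity. It shows that Theorem 3 is optimal up to an additive $O(1/m^2)$.

**Theorem 7.** *Let $k=\lceil m/2\rceil$ divide $n$. Every peak-only mechanism that is truthful on $\mathcal W$ has loss at least $1-1/k\ge1-2/m$ on some profile.*

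*Proof.* Average the mechanism over all permutations of the voters and of the projects. This preserves truthfulness. The loss of the averaged mechanism on a profile is an average of losses of the original one. So we may assume symmetry in both voters and projects. Divide the voters into $k$ equal blocks.

By Lemma 2(1) with $u_j=0$ and $\epsilon\to0$, applied in both directions, $\mu_j$ is unchanged when a block switches between two peaks that give zero to $j$. By this fact and symmetry, the following values of $\mu_j$ are well defined:

- $\zeta$, when all blocks give zero to $j$;
- $a$, when one block reports $e_j$ and the others give zero to $j$;
- $b$, when $k-1$ blocks report $e_j$ and the last gives zero to $j$.

Let $u$ be the uniform division over projects $1,\dots,k$, and note that $k<m$. Let $c$ be the common value of $\mu_1,\dots,\mu_k$ on the profile $(u,e_m,\dots,e_m)$. The budget constraints for the profiles $(e_1,\dots,e_k)$, $(e_1,e_m,\dots,e_m)$ and $(u,e_m,\dots,e_m)$ read
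$$ka+(m-k)\zeta=1,\qquad a+b+(m-2)\zeta=1,\qquad kc+b+(m-k-1)\zeta=1 .$$
Hence $kc=a+(k-1)\zeta=1/k+(k-m/k)\zeta$.

Consider the profile $(e_1,\dots,e_k)$, whose mean is $u$. If the first block switches to $u$, then $\mu_1$ becomes $c$, because the other blocks give zero to project 1. So Lemma 2(1) gives $\mathbb E|X_1-1/k|\ge1/k-c$ before the switch. The same bound holds for projects $2,\dots,k$, and each remaining project contributes $\zeta$. Therefore
$$\ell\ge1-kc+(m-k)\zeta=1-\frac1k+\Big(m-2k+\frac mk\Big)\zeta .$$
The last term is nonnegative, since $m-2k\ge-1$ and $m/k\ge1$. ∎

### 4.4 A Lower Bound for Deterministic Mechanisms

The preceding arguments use very unequal weights. Against deterministic mechanisms, arbitrarily small differences suffice.

**Theorem 8.** *Let $\eta>0$. A deterministic mechanism that is truthful on $\mathcal W_\eta$ is a dictatorship if it is range-respecting, or if it is unanimous and peak-only. In particular, it has loss $2-2/n$ on some profile.*

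In this subsection all mechanisms are deterministic and truthful on $\mathcal W_\eta$. We write a type as $(v,w)$ and fix a constant weight vector $w^0\in(1,1+\eta)^m$. Lemma 1 has the following consequence.

**(D)** If the outcome is $x$ and a voter switches to a type with peak $x$, the outcome remains $x$.

A voter can also move very close to the outcome without changing it.

**Lemma 4.** *Let the outcome be $x$, and let a voter have type $(v,w)$ with $v_p>x_p$ and $v_q<x_q$. For all sufficiently small $t>0$, she can switch to some type with peak $u=x+t(e_p-e_q)$ without changing the outcome.*

*Proof.* Take $t<\min\{v_p-x_p,\,x_q-v_q\}$. Choose admissible weights $w'$ that equal $w$ on $p$ and $q$ and are strictly larger elsewhere. Let $y$ be the outcome when she reports $(u,w')$. Truthfulness for the two types gives the first and last inequalities in
$$\begin{aligned}\|v-x\|_w&\le\|v-y\|_w\le\|v-u\|_w+\|u-y\|_w\\&\le\|v-u\|_w+\|u-y\|_{w'}\le\|v-u\|_w+\|u-x\|_{w'}=\|v-x\|_w .\end{aligned}$$
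So all four inequalities are tight. By the third, $y$ agrees with $u$ outside $\{p,q\}$. By the fourth, $y=u\pm t(e_p-e_q)$. By the second, $u_p$ lies between $v_p$ and $y_p$. Since $v_p>u_p$, we get $y=x$. ∎

**Lemma 5.** *A unanimous peak-only mechanism for two voters is range-respecting.*

*Proof.* Let $x$ be the outcome for peaks $v$ and $z$. Suppose that $v_p>x_p$ and $z_p>x_p$. Choose $q$ and $r$ with $v_q<x_q$ and $z_r<x_r$. By Lemma 4, for small $t$ the outcome is still $x$ at the peaks
$$v'=x+t(e_p-e_q),\qquad z'=x+t(e_p-e_r).$$
If $q=r$, this contradicts unanimity. Otherwise, voter 1 can obtain $z'$ by reporting it. This changes her disutility from $t(w_p+w_q)$ to $t(w_r+w_q)$, which is a gain if $w_p>w_r$. The case $v_p,z_p<x_p$ is the same with all signs reversed. ∎

**Lemma 6.** *Consider a range-respecting mechanism for two voters, and let $F(v,z)$ be its outcome for the types $(v,w^0)$ and $(z,w^0)$. Then $F(v,z)=v$ for all $v,z$, or $F(v,z)=z$ for all $v,z$.*

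*Proof.* By truthfulness, $\|F(v,z)-v\|_1$ is the distance from $v$ to the set of outcomes that voter 1 can obtain. So it is 1-Lipschitz in $v$. Likewise, $\|F(v,z)-z\|_1$ is 1-Lipschitz in $z$. By range respect, these two distances sum to $\|v-z\|_1$. Hence both are Lipschitz in each argument, and so they are jointly continuous.

A *direction* is a vector $d=e_p-e_q$ with $p\ne q$. Let $\mathcal D^\circ$ be the set of divisions with positive coordinates. Call $x\in\mathcal D^\circ$ *$d$-blocked* if $F(x+td,x)=x$ for some $t>0$. Let $W_d$ be the set of points of $\mathcal D^\circ$ that are not $d$-blocked.

**Claim 1.** *If $x$ is $d$-blocked, then $F(x+td,x+sd)=x+sd$ whenever $0\le s\le t$ and $x+td\in\mathcal D$. In particular, every $x+sd\in\mathcal D^\circ$ with $s\ge0$ is $d$-blocked.*

By range respect, $F(x+td,x+sd)=x+\varphi(t,s)d$ with $\varphi(t,s)\in[s,t]$, and $\varphi$ is continuous. Let $\varphi(t_0,0)=0$ with $t_0>0$. Truthfulness for voter 1 shows that $\varphi(\cdot,0)$ takes no value in $(0,t_0]$. By continuity, it is identically zero. Thus $\varphi(t,0)=0$ and $\varphi(t,t)=t$, so $\varphi(t,\cdot)$ takes every value in $[0,t]$. Truthfulness for voter 2 now gives $\varphi(t,s)=s$.

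**Claim 2.** *Let $y=F(v,z)$ with $v,z\in\mathcal D^\circ$, and let $t>0$. If $y+td$ lies coordinatewise between $y$ and $v$, then $F(y+td,y)=y$. If $y-td$ lies coordinatewise between $y$ and $z$, then $y-td\in W_d$.*

By (D), $F(v,y)=y$. The outcome $F(y+td,y)$ lies on the segment from $y$ to $y+td$. Every point of this segment other than $y$ is strictly closer to $v$, so the outcome must be $y$. For the second statement, the same argument for voter 2 gives $F(y,y-td)=y$. By Claim 1, $y-td$ is not $d$-blocked.

**Claim 3.** *The closure of $W_d$ in $\mathcal D^\circ$ is the same set $Z$ for all directions $d$.*

Since any two ordered pairs of projects are joined by links, it suffices to consider $d=\sigma(e_p-e_q)$ and $d'=\sigma(e_r-e_q)$, with $p,q,r$ distinct and $\sigma=\pm1$. We show that every $x\in W_d$ lies in the closure of $W_{d'}$.

Let voter 2 report $(x,w^0)$. Since $x\in W_d$, the intermediate value theorem shows that voter 1 can obtain $x+2td$ for all small $t>0$. Give her the peak $v=x+td+td'$ and weights with $w_q>w_p$. By range respect, the outcome is $y=x+\alpha d+\beta d'$ with $\alpha,\beta\in[0,t]$.

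If $\beta=0$, her disutility is at least $t(w_r+w_q)$. But her disutility for $x+2td$ is only $t(w_r+w_p)$. So $\beta>0$. By (D), $F(y,x)=y$, and Claim 2 gives $x+\alpha d=y-\beta d'\in W_{d'}$. Letting $t\to0$ proves Claim 3.

By Claim 1, if $x\in W_d$ and $x-sd\in\mathcal D^\circ$ with $s>0$, then $x-sd\in W_d$. This property passes to the closure $Z$, and by Claim 3 it holds for every direction. Any point of $\mathcal D^\circ$ can be reached from any other by finitely many such transfers inside $\mathcal D^\circ$. Hence $Z=\emptyset$ or $Z=\mathcal D^\circ$.

Let $v,z\in\mathcal D^\circ$ and $y=F(v,z)$. Suppose first that $Z=\emptyset$. If $y\ne z$, then Claim 2 yields a point of some $W_d$. So $y=z$.

Suppose next that $Z=\mathcal D^\circ$ and $y\ne v$. Claim 2 gives $d$ and $t>0$ with $y+td\in\mathcal D^\circ$ and $F(y+td,y)=y$. By continuity, every $y'$ near $y$ satisfies $F(y'+td,y')=y'+sd$ for some $s<t/2$. By (D), $y'+sd$ is $d$-blocked, and by Claim 1 so is $y'+\frac t2d$. Thus a neighborhood of $y+\frac t2d$ misses $W_d$, contradicting $Z=\mathcal D^\circ$. So $y=v$.

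Continuity of the two distances extends either conclusion to all of $\mathcal D$. ∎

*Proof of Theorem 8.* For a nonempty proper subset $S$ of the voters, consider the two-voter mechanism with blocks $S$ and $[n]\setminus S$. It is range-respecting, by assumption or by Lemma 5. Call $S$ *decisive* if Lemma 6 selects the peak of $S$. Exactly one of $S$ and its complement is decisive. We also call $[n]$ decisive.

If all voters of a decisive set report the same type $(v,w)$, the outcome is $v$, whatever the others report. For $[n]$ this is unanimity. Otherwise, let the outcome be $x$. By (D), the other voters can switch to $(x,w^0)$ without changing it. The decisive block can then obtain $v$ by reporting $(v,w^0)$, so $x=v$.

Take an inclusion-minimal decisive set $S$, and suppose that $|S|\ge2$. Split it into nonempty sets $A_1$ and $A_2$. Neither is decisive, so $A_3=[n]\setminus S$ is nonempty. The union of any two of the three sets is decisive.

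For $q\in\{1,2,3\}$, give block $A_q$ the peak $e_q$ and weights whose unique smallest entry is at the cyclic successor of $q$ in $\{1,2,3\}$. Let $x$ be the outcome, and choose a project $k$ with $x_k>0$. Choose $q\in\{1,2,3\}$ such that neither $q$ nor its successor $p$ equals $k$.

By Lemma 4, block $A_p$ can switch to a type with peak $y=x+t(e_p-e_k)$, for small $t>0$, while the outcome stays $x$. Block $A_q$ can then obtain $y$ by copying this type, because $A_p\cup A_q$ is decisive. The peak of $A_q$ gives zero to both $p$ and $k$. With $w$ denoting its weights, its disutility changes by $t(w_p-w_k)<0$. This contradicts truthfulness.

Hence $S$ consists of one voter, who is a dictator. If her peak is $e_1$ and all other peaks are $e_2$, the loss is $2-2/n$. ∎

## 5 Discussion

The mean was introduced in [5] as a fairness benchmark for truthful mechanisms. With private project weights and at least three projects, it is also the only possible expected outcome of an anonymous, peak-only, range-respecting truthful mechanism. Within this class the design problem has a single answer, since CRD is optimal on every profile, both for the loss and for each voter.

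We leave three questions open. First, our lower bounds for randomized mechanisms use weights of unbounded ratio. We do not know the optimal loss on $\mathcal W_\eta$ or for the unweighted $\ell_1$ norm, although the upper bounds of Section 3 apply there. Second, Theorem 4 covers range-respecting mechanisms on $\mathcal W$ that ask for the weights, but Theorem 5 does not. Must their expected outcome also be a weighted mean? Third, for two projects the weights do not affect preferences and our lower bound arguments do not apply. What is the optimal loss of a randomized mechanism in that case?
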